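# Cycling and Jamming in the Merit Function Approach for Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merit function direct-search method of Gratton and Vicente has a convergence theory for runs that call its restoration procedure finitely often, but only a partial result for the other runs. We show that, for the method without search step, this gap cannot be closed, even for linear programs.

With the published parameters and coordinate directions, the iterates on $\min\{x : x\ge 0\}$ stay away from the solution for almost every starting point. More generally, with the same step size factors and directions conforming to the constraints, almost no starting point leads to convergence to a given non-degenerate boundary solution of a smooth linearly constrained problem, although the penalty parameter exceeds the multipliers.

For asymptotically dense poll sets and constant expansion and contraction factors $\gamma$ and $\beta$, convergent runs are guaranteed to have stationary limits, for all values of the other parameters, if and only if $\gamma\beta\ge1$. Finally, no step size rule secures global convergence. We construct a linear program in two variables on which, for arbitrary step sizes and poll sets, one additional direction per iteration and an admissible choice of the accepted point leave no stationary limit point.

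**Keywords:** Derivative-free optimization, direct-search methods, merit function, restoration, cycling, jamming, counterexamples.

## 1 Introduction

We are interested in problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\ \ i\in\mathcal I,\qquad x\in\Omega_{nr}\subseteq\mathbb R^n, \tag{1}$$

where $\mathcal I$ is finite and no derivatives are available. The inequalities are relaxable, so an algorithm may violate them along the way. The set $\Omega_{nr}$ must never be left.

Direct search has several ways of dealing with relaxable constraints. The progressive barrier of Audet and Dennis [4], recently freed from the mesh in [5], maintains a non-increasing threshold on infeasibility. Fasano, Liuzzi, Lucidi, and Rinaldi [9] minimize an exact penalty function. Gratton and Vicente [10] use the two functions

$$g(x)=\sum_{i\in\mathcal I}\max(c_i(x),0),\qquad M(x)=f(x)+\bar\mu\, g(x), \tag{2}$$

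with any $\bar\mu>0$, and accept a sufficient decrease in either. When a trial point improves $g$ but not $M$, their Main algorithm calls a Restoration procedure that minimizes $g$ alone.

The analysis in [10] depends on the number of such calls. If it is finite, suitable limit points are stationary under the usual density assumptions on the directions. If it is infinite, [10, Theorem 6.1] assumes that the step size is never increased and that the iterates converge, and it covers only limits of directions along which Restoration is entered and left. The authors acknowledge that these conditions are not ideal. Diouane [7] follows the same division into cases for evolution strategies, and the survey [8, Section 4.2.2] gives a convergence result along suitable sequences of unsuccessful steps. To our knowledge, it has not been determined whether the difficulty lies in the analysis or in the algorithm.

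Examples have delimited other parts of direct-search theory. Audet [1] showed that the results for pattern search are tight, and Audet, Bouchet, and Bourdin [2] gave a counterexample for discontinuous functions. Huang and Zhang [11] studied non-convergence caused by random polling sets that miss descent too often. For constrained methods using derivatives, our closest models are the cycles of Chamberlain [6] and the examples of convergence to non-stationary points, or jamming, of Wolfe [15] and of Wächter and Biegler [14].

In this paper we show that the difficulty lies in the algorithm. We consider it without its optional search step and prove the following.

1. *Failure from almost every starting point.* Let the step size be doubled after a success and halved after a failure. On the linear program $\min\{\sum_i x^{(i)}: x\ge0\}$, with coordinate directions and the parameters of [10], almost no starting point yields a stationary limit point, whichever acceptable points are chosen. A local version holds for every smooth objective and conforming directions. Almost no starting point leads to convergence to a given KKT point whose active constraints (at least one) are affine and independent, with multipliers in $(0,\bar\mu)$.

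2. *A sharp threshold.* With asymptotically dense poll sets and constant factors satisfying $\gamma\beta\ge1$, every convergent run has a stationary limit, under the Lipschitz and hypertangent assumptions of [10] and for any number of calls. For each pair with $\gamma\beta<1$ this is false for suitable values of the other parameters. When $\gamma^2\beta<1$, jamming occurs even if the best poll point is always accepted, for all sufficiently dense poll sets and small initial steps. This includes the case $\gamma=1$ of [10, Theorem 6.1].

3. *No step size rule suffices.* For any parameters of the acceptance tests, there is a linear program in two variables on which the iterates can be kept away from all stationary points, whatever the step sizes and the rule for leaving Restoration. The poll sets may be prescribed arbitrarily. We add one direction to each and choose among the acceptable points.

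None of this contradicts a theorem of [10]. It shows that the conclusions obtained there for finitely many calls do not extend to all runs.

Section 2 recalls the algorithm, and Sections 3, 4, and 5 prove the three groups of results. Section 6 discusses their scope. Appendix A recalls the notion of stationarity.

## 2 The merit function algorithm

Fix $\bar\mu>0$, $C>1$, and a forcing function $\rho$, that is, a positive non-decreasing function with $\rho(\alpha)/\alpha\to0$ as $\alpha\downarrow0$. Given an iterate $x$ and a step size $\alpha$, we call $y\in\Omega_{nr}$ *restoring* if

$$g(y)<g(x)-\rho(\alpha)\quad\text{and}\quad g(x)>C\rho(\alpha). \tag{3}$$

A restoring point with $M(y)\ge M(x)$ is a *Restoration identifier*. A point $y\in\Omega_{nr}$ is *successful* if it is restoring or

$$M(y)<M(x)-\rho(\alpha). \tag{4}$$

In [10], the test (4) is applied to non-restoring points with $\bar\mu$ replaced by $\mu_k=\max\{\bar\mu,[f(y)-f(x)]/[C\rho(\alpha)]\}$. A computation from the proof of [10, Theorem 3.1] shows that the two tests are equivalent. A non-restoring point has $g(x)-g(y)\le C\rho(\alpha)$. If $\mu_k>\bar\mu$, then $f(y)-f(x)=\mu_kC\rho(\alpha)$, so $f+\mu g$ does not decrease for any $\mu\in(0,\mu_k]$, and both tests fail.

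Algorithms 2.1 and 2.2 of [10], without search step, can therefore be written as follows.

**Algorithm 2.1 (Main and Restoration)**

**Initialization.** Choose $x_0\in\Omega_{nr}$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. Start in Main.

**For** $k=0,1,2,\ldots$

1. **Polling.** Choose a finite set $D_k$ of unit vectors. The poll points are the points $x_k+\alpha_kd$, $d\in D_k$, that lie in $\Omega_{nr}$.
2. **Entering.** If in Main and some poll point is a Restoration identifier, switch to Restoration.
3. **Acceptance.** The *acceptable* poll points are the successful ones in Main and the restoring ones in Restoration. If there are any, let $x_{k+1}$ be one of them and call the iteration successful. Otherwise set $x_{k+1}=x_k$.
4. **Leaving.** If in Restoration, the iteration is unsuccessful, and $M(y)<M(x_k)$ for some poll point $y$, switch to Main. We call such an iteration an *exit*.
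5. **Step size.** Choose $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$ after a success and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$ otherwise.

The iteration that enters Restoration keeps its set $D_k$, so *every call begins with a successful iteration*. Moreover, *if $\{x_k\}$ converges, then $\alpha_k\to0$*. Indeed, $\alpha_k=\|x_{k+1}-x_k\|$ at successful iterations, and the step size decreases geometrically during unsuccessful ones.

We speak of *constant factors* $(\gamma,\beta)$ if $\alpha_{k+1}=\gamma\alpha_k$ after each success and $\alpha_{k+1}=\beta\alpha_k$ otherwise. For feasible starting points, the experiments in [10, Section 8] use

$$\alpha_0=1,\quad\gamma=2,\quad\beta=\tfrac12,\quad\bar\mu=10,\quad C=100,\quad\rho(\alpha)=10^{-5}\min\{1,\alpha^2\}. \tag{5}$$

A set of unit vectors is *$\delta$-dense* if every unit vector is within distance $\delta$ of it. The poll sets are *asymptotically dense* if $D_k$ is $\delta_k$-dense with $\delta_k\to0$.

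The theory in [10] assumes that $f$ is bounded below, whereas our examples are linear. For bounded runs this is immaterial, since $f$ can be modified outside a ball containing all poll points.

## 3 Step sizes that stay away from zero

### 3.1 A cycle

Apply the algorithm with the parameters (5) to $\min\{x:-x\le0\}$, with $D_k=\{-1,1\}$ and $x_0=0.95$. The multiplier is $1$, and $M(x)=\max(x,-9x)$ is an exact penalty function. Every direction is polled, and no choice is ever available.

| $k$ | $x_k$ | $\alpha_k$ | $M(x_k)$ | Outcome |
|---|---|---|---|---|
| 0 | $0.95$ | 1 | $0.95$ | Main accepts $-0.05$ |
| 1 | $-0.05$ | 2 | $0.45$ | Restoration is entered and accepts $1.95$ |
| 2 | $1.95$ | 4 | $1.95$ | unsuccessful, no exit since $M(-2.05)=18.45$ |
| 3 | $1.95$ | 2 | $1.95$ | unsuccessful, exit since $M(-0.05)=0.45$ |
| 4 | $1.95$ | 1 | $1.95$ | Main accepts $0.95$ |
| 5 | $0.95$ | 2 | $0.95$ | unsuccessful since $M(-1.05)=9.45$ |

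Iteration 6 repeats iteration 0. We now show that almost every starting point meets an obstruction of this kind at some scale, in any dimension.

### 3.2 Results for almost every starting point

In the rest of this section, $\Omega_{nr}=\mathbb R^n$ and the factors are constant, with $\beta=1/q$ and $\gamma=q^b$ for integers $q\ge2$ and $b\ge1$.

Let $c_1,\ldots,c_m$, with $m\ge1$, be affine functions with linearly independent gradients. Choose a basis of unit vectors $d_1,\ldots,d_n$ such that $\nabla c_i^\top d_i=-a_i<0$ and $\nabla c_i^\top d_j=0$ for $j\ne i$. We poll along all $\pm d_j$. These directions conform to the constraints in the sense of Lewis and Torczon [12], as required in [10, Theorem 7.2].

We work in the coordinates $x^{(1)},\ldots,x^{(n)}$ of this basis, with the origin at a common zero of $c_1,\ldots,c_m$. Thus

$$c_i(x)=-a_ix^{(i)}\quad(i\le m),\qquad D_k=\{\pm e_1,\ldots,\pm e_n\}. \tag{6}$$

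In the next two lemmas there are no other constraints. Fix $\omega_1,\ldots,\omega_m\in(0,1]$. We say that iteration $k$ is *regular* if, for all $i\le m$,

$$\omega_i\ \le\ \frac{\partial_if}{\bar\mu a_i}\ \le\ \min\{1,2\omega_i\}\quad\text{on the segment }[x_k-\alpha_ke_i,\ x_k+\alpha_ke_i], \tag{7}$$

$$C\rho(\alpha_k)<a_i\omega_i\alpha_k/q. \tag{8}$$

**Lemma 3.1** *If iteration $k$ is regular and unsuccessful, then $a_ix_k^{(i)}\ge-C\rho(\alpha_k)$ for all $i\le m$.*

**Proof.** If this fails for some $i$, then $g(x_k)>C\rho(\alpha_k)$. The step $\alpha_ke_i$ reduces $g$ by $a_i\min\{\alpha_k,-x_k^{(i)}\}$, which exceeds $\rho(\alpha_k)$ by (8). There is thus a restoring poll point, and the iteration is successful. $\square$

We use the lattice structure familiar from pattern search [13]. Call the numbers $h=\alpha_0q^{-j}$, $j=0,1,\ldots$, *levels*. As long as all step sizes are at least $h$, all iterates and poll points lie in $x_0+h\mathbb Z^n$. Define $r_i(h)\in[0,h)$ by $x_0^{(i)}+r_i(h)\in h\mathbb Z$, so that the $i$-th coordinates of this lattice form the set $-r_i(h)+h\mathbb Z$. A level $h$ is *blocking* if

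$$a_ir_i(h)>C\rho(qh)\ \text{ for all } i\le m,\qquad \bar\mu a_i\,[\omega_ih-r_i(h)]>\rho(h)\ \text{ for some } i\le m. \tag{9}$$

**Lemma 3.2** *Assume that $x_0$ is feasible and that all iterations are regular. If $h$ is a blocking level, then $\alpha_k\ge h$ for all $k$.*

**Proof.** Suppose not, and let $k$ be the first index with $\alpha_{k+1}<h$. Then iteration $k$ is unsuccessful, $\alpha_k=h$, and $x_0,\ldots,x_k\in x_0+h\mathbb Z^n$. Write $x=x_k$ and $r_i=r_i(h)$.

Lemma 3.1 and the first part of (9) exclude $x^{(i)}\le-r_i$. Hence $x^{(i)}\ge h-r_i>0$ for all $i\le m$, and $x$ is feasible. For an index $i$ as in the second part of (9), condition (7) gives

$$M(x-he_i)-M(x)\ \le\ \bar\mu a_i(r_i-\omega_ih)\ <\ -\rho(h).$$

In Main, iteration $k$ would be successful. It therefore belongs to a call to Restoration.

Let $\ell$ be the last successful iteration before $k$, and put $s=\alpha_\ell$. Since calls begin with a success, $\ell$ belongs to the same call. Its step reduced $g$, so $x=x_\ell+se_i$ for some $i\le m$ with $t:=-x_\ell^{(i)}>0$. We fix this $i$ from now on.

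We first show that $s>h$. Note that $\ell\ge1$, because $x_0$ is feasible. If $s=h$, then $\alpha_{\ell-1}\ge h$ forces iteration $\ell-1$ to be unsuccessful, with step size $qh$, at the point $x_\ell$. Lemma 3.1 gives $a_it\le C\rho(qh)$. This contradicts $t\ge r_i$ and (9).

The step sizes of iterations $\ell+1,\ldots,k$ are $\gamma s,\gamma s/q,\ldots,h$. One of these iterations, earlier than $k$, has step size $s$. It polls $x-se_i=x_\ell$ and is not an exit, so $M(x_\ell)\ge M(x)$. As $g(x)=0$ and $g(x_\ell)=a_it$, condition (7) yields $\bar\mu a_it\ge f(x)-f(x_\ell)\ge\bar\mu a_i\omega_is$. Thus

$$t\ge\omega_is. \tag{10}$$

Now let $p$ be the last iteration before $\ell$ that decreased the $i$-th coordinate. It exists since $x_0^{(i)}\ge0$, and $x_j^{(i)}\le-t$ for $p<j\le\ell$. The step $-\alpha_pe_i$ does not reduce $g$, so it was accepted because it reduced $M$. By the bound $\partial_if\le\bar\mu a_i$, this is impossible if $x_p^{(i)}\le0$. Hence $x_p^{(i)}>0$, and

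$$\bar\mu a_it\ \le\ \bar\mu\,[g(x_{p+1})-g(x_p)]\ <\ f(x_p)-f(x_{p+1})\ \le\ 2\bar\mu a_i\omega_i\alpha_p.$$

With (10), this gives $\alpha_p>s/2$. Since $\alpha_p/s$ is an integer power of $q$, we have $\alpha_p\ge s$, and so $\alpha_{p+1}\ge qs$.

The step size must then come down from at least $qs$ to $\alpha_\ell=s$. Some iteration $j$ with $p<j<\ell$ is therefore unsuccessful with $\alpha_j=qs$. Lemma 3.1 and (8) give $a_it\le C\rho(qs)<a_i\omega_is$, contradicting (10). $\square$

Let $G$ be the set of starting points for which the vectors $(r_1(h),\ldots,r_m(h))/h$, as $h$ runs through the levels, visit every non-empty open subset of $(0,1)^m$ infinitely often. This set does not depend on $f$, $\bar\mu$, $C$, or $\rho$.

**Theorem 3.1** *In the setting above, the complement of $G$ has Lebesgue measure zero. The following statements hold for every $x_0\in G$ and every way of choosing among acceptable points.*

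*(i) Assume that $c_1,\ldots,c_m$ are the only constraints and that $f=-\sum_{i\le m}\lambda_ic_i$ with $0<\lambda_i\le\bar\mu$. Assume that $C\rho(\alpha)<\lambda_ia_i\alpha/(q\bar\mu)$ for all $\alpha>0$ and $i\le m$. Then $\inf_k\alpha_k>0$, and the distance from the iterates to the set of stationary points is bounded away from zero.*

*(ii) Let $x_*$ be a KKT point at which $c_1,\ldots,c_m$ are active, with multipliers $\lambda_i\in(0,\bar\mu)$, and at which any other constraints are continuous and inactive. Assume that $f$ is continuously differentiable near $x_*$. Then $\{x_k\}$ does not converge to $x_*$.*

**Proof.** For $h=\alpha_0q^{-j}$, the number $r_i(h)/h$ is the fractional part of $-q^jx_0^{(i)}/\alpha_0$. Passing to the next level thus shifts its base-$q$ digits. The digit vectors of a uniformly distributed point of $[0,1)^m$ are independent and uniform, so almost surely every finite block occurs infinitely often. This proves that $G$ has full measure.

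For $x_0\in G$ there are arbitrarily small blocking levels. Indeed, every sufficiently small level with $r_i(h)/h\in(\omega_i/3,2\omega_i/3)$ for all $i$ satisfies (9).

We claim that $\inf_k\alpha_k>0$ whenever, from some index $k_1$ on, all iterations are regular and all iterates and poll points satisfy the constraints other than $c_1,\ldots,c_m$. Suppose that $\inf_k\alpha_k=0$. Take a blocking level $h'<\min_{k\le k_1}\alpha_k$ and the first $k$ with $\alpha_{k+1}<h'$. As in the proof of Lemma 3.2, Lemma 3.1 gives $x_k^{(i)}>0$ for all $i\le m$.

If the run is then in Restoration, it stays at $x_k$ until an exit. An exit occurs at the latest when the step size $\alpha$ is below $x_k^{(1)}$, since then $M(x_k-\alpha e_1)<M(x_k)$. In all cases, some iteration $k_0>k_1$ starts in Main at a feasible point.

Take a blocking level $h<\min_{k\le k_0}\alpha_k$. Since $x_{k_0}\in x_0+h\mathbb Z^n$, this level is also blocking for the run started at iteration $k_0$. Lemma 3.2 gives a contradiction, and the claim follows.

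(i) All iterations are regular for $\omega_i=\lambda_i/\bar\mu$. By the claim, the step sizes are at least some level $h$, and the iterates lie in $x_0+h\mathbb Z^n$. Since $x_0\in G$, we have $x_0^{(1)}\notin h\mathbb Z$, so $|x_k^{(1)}|$ is bounded away from zero. But every stationary point has $x^{(1)}=0$.

(ii) We have $\partial_if(x_*)=\lambda_ia_i$. For $\omega_i=2\lambda_i/(3\bar\mu)$, the inequalities (7) hold strictly at $x_*$, and hence near it. If $x_k\to x_*$, then $\alpha_k\to0$, and so the hypotheses of the claim hold. The claim contradicts $\alpha_k\to0$. $\square$

In high dimension the obstruction typically appears at the first level. Take $\min\{\sum_ix^{(i)}:x\ge0\}$ with $n=50$, coordinate directions, and the parameters (5). All iterations are regular for $\omega_i=0.1$. For $x_0$ uniform in $(0,1)^{50}$, the level $h=1$ is blocking with probability

$$0.999^{50}-0.900001^{50}>0.94.$$

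In that event all poll points lie in $x_0+\mathbb Z^{50}$. The algorithm then never evaluates a feasible point better than $x_0$.

## 4 Limits of convergent runs

### 4.1 Results on stationarity

An exit reduces the step size although a poll point has improved $M$. It is the only kind of unsuccessful iteration that carries no information on optimality. If each success compensates for one reduction, exits alone cannot drive the step size to zero. To exploit this we look at the iterations that produce the smallest step size so far, a device also used for mesh adaptive direct search [3].

**Theorem 4.1** *Assume that $\alpha_{k+1}\ge\alpha_k/\beta_1$ at every successful iteration, that the poll sets are asymptotically dense, and that $\inf_k\alpha_k=0$. Then there is an infinite set $K$ of unsuccessful iterations, with $\alpha_k\to0$ in $K$, having the following property.*

*Let $x_*\in\Omega_{nr}$ be a limit point of $\{x_k\}_{k\in K}$. Assume that $f$ and $g$ are Lipschitz continuous near $x_*$ and that $T^H_{\Omega_{nr}}(x_*)\ne\emptyset$. Then $x_*$ is stationary, and*

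$$f^\circ(x_*;v)+\bar\mu\,g^\circ(x_*;v)\ge0\qquad\forall v\in T^{Cl}_{\Omega_{nr}}(x_*). \tag{11}$$

**Proof.** There are infinitely many $k\ge1$ with $\alpha_{k+1}<\min_{j\le k}\alpha_j$, and $\alpha_{k+1}\to0$ along them. Such an iteration $k$ is unsuccessful. So is iteration $k-1$, for otherwise $\alpha_{k+1}\ge\beta_1\alpha_k\ge\alpha_{k-1}$. Both have step size at most $\alpha_{k+1}/\beta_1^2$.

They cannot both be exits, because a new call begins with a success. We place in $K$ one of the two that is not an exit. For $k\in K$, whether in Main or in Restoration, no poll point $y$ is restoring, and each satisfies $M(y)\ge M(x_k)-\rho(\alpha_k)$.

Let $x_k\to x_*$ in $K'\subseteq K$, and let $d\in T^H_{\Omega_{nr}}(x_*)$ be a unit vector. Choose $d_k\in D_k$ with $d_k\to d$. For large $k\in K'$, both $y_k=x_k+\alpha_kd_k$ and $x_k+\alpha_kd$ lie in $\Omega_{nr}$. By Lipschitz continuity,

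$$\limsup_{k\in K'}\frac{\varphi(y_k)-\varphi(x_k)}{\alpha_k}\le\varphi^\circ(x_*;d)\qquad\text{for }\varphi=f,g.$$

Since $M(y_k)-M(x_k)\ge-\rho(\alpha_k)$, we obtain $f^\circ(x_*;d)+\bar\mu g^\circ(x_*;d)\ge0$.

If $g(x_*)>0$, then $g(x_k)>C\rho(\alpha_k)$ for large $k\in K'$. As $y_k$ is not restoring, $g(y_k)\ge g(x_k)-\rho(\alpha_k)$, and so $g^\circ(x_*;d)\ge0$.

Both inequalities extend to $T^{Cl}_{\Omega_{nr}}(x_*)$ by homogeneity and passage to the limit. The second gives stationarity when $x_*$ is infeasible, and (11) gives it when $x_*$ is feasible. $\square$

The theorem makes no assumption on the number of calls, and its hypothesis $\inf_k\alpha_k=0$ holds for every convergent run. The cycle of Section 3.1 shows that this hypothesis cannot be dropped.

### 4.2 Results on jamming

We now show that the condition on the expansion is sharp. Points of $\mathbb R^2$ are written $(u,v)$, and $\Omega_{nr}=\mathbb R^2$. The first problem is

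$$\min\ u+v\quad\text{s.t.}\quad-u\le0,\quad-v\le0. \tag{12}$$

**Theorem 4.2** *Let $\bar\mu>0$, and let the factors be constant with $\gamma\beta<1$. Assume that $\rho(\alpha)=\kappa\alpha^p$ for small $\alpha$, where $\kappa>0$, $p>1$, and*

$$C(\beta^{-p}-\gamma^p)>1. \tag{13}$$

*Then, for every sufficiently small $\alpha_0$, there is a starting point with the following property. For any finite sets $E_k$ of unit vectors, there is a run on (12), with each $D_k$ obtained by adding at most one direction to $E_k$, that converges to a feasible non-stationary point.*

**Proof.** Put $s_j=(\gamma\beta)^j\alpha_0$, $t_j=C\rho(s_j/\beta)$, and $\Delta_j=t_j-t_{j+1}$. Take $\alpha_0$ so small that $\rho(\alpha)=\kappa\alpha^p$ on $(0,\alpha_0/\beta]$, that $\gamma\alpha_0\le1$, and that $(1+\bar\mu)t_j\le s_j$ for all $j$. Then

$$t_j>C\rho(s_j),\qquad t_{j+1}=C\rho(\gamma s_j),\qquad\Delta_j=C(\beta^{-p}-\gamma^p)\rho(s_j)>\rho(s_j). \tag{14}$$

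Define $z_j=(u_j,-t_j)$ by $u_0=1$ and $u_{j+1}=u_j+(s_j^2-\Delta_j^2)^{1/2}$, so that $\|z_{j+1}-z_j\|=s_j$. Let $x_0=z_0$. We show by induction that iteration $2j$ starts in Main at $z_j$ with step size $s_j$.

Add the direction $(z_{j+1}-z_j)/s_j$ to $E_{2j}$. The point $z_{j+1}$ is restoring by (14), and

$$M(z_{j+1})-M(z_j)=(s_j^2-\Delta_j^2)^{1/2}+\Delta_j-\bar\mu\Delta_j\ \ge\ s_j-\bar\mu\Delta_j\ \ge\ 0.$$

Restoration is therefore entered, and we let it accept $z_{j+1}$.

Iteration $2j+1$ has step size $\gamma s_j$. It is unsuccessful because $g(z_{j+1})=C\rho(\gamma s_j)$. Add $-e_1$ to $E_{2j+1}$. This direction reduces $M$, since $u_{j+1}\ge1\ge\gamma s_j$. The iteration is thus an exit, and the next step size is $s_{j+1}$.

As $\sum_js_j<\infty$, the iterates converge to a point $(u_*,0)$ with $u_*>1$. At that point $g^\circ=0$ and $f^\circ=-1$ along $-e_1$. $\square$

When $\gamma\beta<1$, condition (13) holds for $p=2$ and large $C$. It also holds for any $C$ and large $p$. Together with Theorem 4.1, this gives the threshold.

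**Corollary 4.1** *Fix constant factors $\gamma\ge1$ and $\beta\in(0,1)$, and consider problems with locally Lipschitz functions and $\Omega_{nr}=\mathbb R^n$. The following are equivalent.*

*(i) For all $\bar\mu$, $C$, and $\rho$, every convergent run with asymptotically dense poll sets has a stationary limit.*

*(ii) $\gamma\beta\ge1$.*

If all parameters in (5) except $\gamma$ and $\alpha_0$ are kept, jamming is possible for every $\gamma\in[1,1.997]$, and impossible with asymptotically dense poll sets for $\gamma\ge2$.

The run in Theorem 4.2 makes poor choices among the acceptable points. In a smaller range of factors, the natural choices fail too. By *complete polling* we mean that Main accepts an acceptable point of least $M$, and Restoration accepts one of least $g$, breaking ties by least $f$. Consider

$$\min\ \bar\mu\,(u+2v)\quad\text{s.t.}\quad-v\le0,\quad-2u-3v\le0. \tag{15}$$

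The unique solution is the origin. Both multipliers equal $\bar\mu/2$, so the penalty is exact.

**Theorem 4.3** *Let $\bar\mu$, $C$, and $\rho$ be arbitrary, and let the factors be constant with $\gamma^2\beta<1$. There is $\bar\alpha>0$ with the following property. Assume that $\alpha_0\le\bar\alpha$, that $x_0=(u_0,v_0)$ with $u_0\ge1$ and $0\le v_0\le\alpha_0/10$, and that every $D_k$ is $(\beta/100)$-dense. Then every run on (15) with complete polling converges to a feasible non-stationary point $(u_*,0)$ with $|u_*-u_0|\le1/4$.*

**Proof.** Let $\delta=\beta/100$. Choose $\bar\alpha$ such that $\rho(\alpha)<\bar\mu\alpha$ and $C\rho(\gamma\alpha)<0.3\alpha$ for $\alpha\le\bar\alpha$, and

$$\Big(\frac1{10}+\gamma^2+\frac{1+\gamma}{1-\gamma^2\beta}\Big)\bar\alpha\le\frac14.$$

Suppose that an iteration starts in Main at $x=(u,v)$ with step size $\alpha\le\bar\alpha$ and $0\le v\le\alpha/10$. We show that two successes and one exit follow, after which the same situation holds with step size $\gamma^2\beta\alpha$.

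By the choice of $\bar\alpha$, this pattern keeps all iterates and poll points, inductively, in the closed ball of radius $1/4$ about $(u_0,0)$. The second constraint is inactive in that ball. There $M(u,v)=\bar\mu(u+\max\{v,2v\})\ge\bar\mu(u+v)$, with equality for $v\le0$.

*First iteration.* Since $x$ is feasible, no poll point is restoring. A direction within $\delta$ of $-(1,1)/\sqrt2$ has coordinate sum less than $-1.4$ and gives a poll point below the $u$-axis. At this point $M<\bar\mu(u-1.3\alpha)$, so it is successful. The accepted point $y=(u',-t)$ is at least as good, whence

$$(u-u')+t>1.3\alpha.$$

Both terms are at most $\alpha$, so both exceed $0.3\alpha$. Since $(u-u')^2+t^2\le\alpha^2$, we obtain $0.3\alpha<t<0.96\alpha$.

*Second iteration.* The step size is $s=\gamma\alpha$, and $g(y)=t>C\rho(s)$. A direction within $\delta$ of $e_2$ has second coordinate at least $0.99$ and a positive coordinate sum. It gives a feasible point with a larger value of $M$, which is a Restoration identifier. Restoration then accepts a feasible poll point $z=(u'',v'')$ of least $f$.

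The feasible points of the circle of radius $s$ about $y$ form an arc with endpoints $(u'\pm\sigma,0)$, where $\sigma=(s^2-t^2)^{1/2}>0.28s$. Its angle exceeds $0.56>4\delta$. Let $w=(u'-\sigma,0)$.

Unit vectors at distance at most $\delta$ make an angle smaller than $2\delta$. Applying density to the point of the arc at angle $2\delta$ from $w$, we find a poll point on the arc within distance $4\delta s$ of $w$. As $u''\ge u'-\sigma$,

$$2\bar\mu v''\le f(z)-f(w)\le4\sqrt5\,\bar\mu\delta s.$$

Hence $0\le v''\le5\delta s\le\gamma^2\beta\alpha/10$.

*Third iteration.* It is unsuccessful because $z$ is feasible. The function $M$ is $\sqrt5\bar\mu$-Lipschitz in the ball and decreases at rate $\bar\mu$ along $-e_1$. A direction within $\delta$ of $-e_1$ therefore reduces $M$. The iteration is an exit, and the new step size is $\gamma^2\beta\alpha$.

This completes the induction. The steps are summable, so the iterates converge to a point $(u_*,0)$ of the ball. At that point $g^\circ=0$ and $f^\circ=-\bar\mu$ along $-e_1$. $\square$

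For $\gamma=1$, these runs satisfy the requirements of [10, Theorem 6.1] on the step size, the search step, and the iterates. That theorem concerns limits of directions that enter Restoration, and a Restoration identifier always increases $f$. It is observed in [10] that stationarity would follow if those directions were dense in the cone of linearized feasible directions. Theorem 4.3 shows that enlarging the poll sets does not secure this.

## 5 Choosing the step sizes arbitrarily

Sections 3 and 4 leave open whether some other update might avoid both failures, for instance by resetting the step size when the mode changes, an option mentioned in [10, Section 9]. We now exclude all such updates at once.

Given $\bar\mu$, $C$, and $\rho$, let $\theta=1/(2+2\bar\mu)$ and choose $r>0$ such that

$$C\rho(\alpha)\le\theta\alpha/4\qquad\text{for }0<\alpha\le2r. \tag{16}$$

Consider the linear program with one relaxable constraint

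$$\min\ v-u\quad\text{s.t.}\quad\theta u-v\le0,\qquad(u,v)\in\Omega_{nr}=\{u\ge0,\ v\ge0,\ u+v\le r\}. \tag{17}$$

Its only stationary point is the solution $x_*=r(1,\theta)/(1+\theta)$. Indeed, the direction from any other feasible point to $x_*$ has $f^\circ<0$ and $g^\circ=0$, and from an infeasible point it has $g^\circ<0$. The multiplier of the relaxable constraint is $2/(1+\theta)$, so the penalty is exact whenever $\bar\mu\ge2$.

Let $\Gamma$ be the union of the two sides of the triangle $\Omega_{nr}$ that lie on the axes. Its distance from $x_*$ is $\theta r/(1+\theta)$. On $\Gamma$,

$$g(0,v)=0,\quad M(0,v)=v,\qquad g(u,0)=\theta u,\quad M(u,0)=-(1-\bar\mu\theta)u, \tag{18}$$

where $1-\bar\mu\theta>1/2$. Thus $M$ decreases along $\Gamma$ from $(0,r)$ to $(r,0)$, while $g$ does not increase in the opposite direction.

**Lemma 5.1** *Let $x\in\Gamma$ and $\alpha>0$, and let $S$ be the set of points of $\Omega_{nr}$ at distance $\alpha$ from $x$. If $S$ contains a restoring point, then so does $S\cap\Gamma$. If $S$ contains a successful point, then so does $S\cap\Gamma$.*

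**Proof.** We may assume that $S\ne\emptyset$. Then $\alpha\le2r$, and (16) applies.

Suppose first that $g(x)>C\rho(\alpha)$. Then $x=(u,0)$, and the point of $\Omega_{nr}$ farthest from $x$ is $(0,r)$. The path along $\Gamma$ from $x$ to $(0,r)$ therefore meets $S$ at some point $y$. Either $g(y)=0$ or $g(y)=g(x)-\theta\alpha$. In both cases $g(y)<g(x)-\rho(\alpha)$, so $y$ is restoring. This proves both assertions.

Suppose now that $g(x)\le C\rho(\alpha)$. No point is restoring. Let $y'\in S$ be successful, so that $f(y')\le M(y')<M(x)$. We claim that

$$\alpha=\|y'-x\|\le\|(r,0)-x\|. \tag{19}$$

If $x=(0,v)$, then $f(y')<v$. Hence $y'$ lies in the convex hull of $x$, $(0,0)$, $\frac12(r-v,r+v)$, and $(r,0)$. The distances from $x$ to these points are $0$, $v$, $(r-v)/\sqrt2$, and $(r^2+v^2)^{1/2}$. The last is the largest, which gives (19).

If $x=(u,0)$, then $\theta u\le C\rho(\alpha)\le\theta r/2$, so $u\le r/2$. Also $f(y')<0$. Hence $y'$ lies in the convex hull of $(0,0)$, $(r/2,r/2)$, and $(r,0)$. The distances from $x$ to the first two points are at most $u\le r-u$ and $(r/2-u)+r/2=r-u$, respectively. Again (19) holds.

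By (19), the path along $\Gamma$ from $x$ to $(r,0)$ meets $S$ at some point $y$, after a length of at least $\alpha$. By (18) and (16), $M(y)\le M(x)-\alpha/2<M(x)-\rho(\alpha)$. $\square$

**Theorem 5.1** *Let $\bar\mu$, $C$, and $\rho$ be arbitrary, and consider problem (17) with $x_0\in\Gamma$. Replace Steps 4 and 5 of Algorithm 2.1 by any rules for leaving Restoration and for choosing positive step sizes. Let finite sets $E_k$ of unit vectors be given by any rule. These rules may use the history of the run and full knowledge of the problem.*

*Then one can form each $D_k$ by adding at most one direction to $E_k$, and choose among the acceptable points, so that $x_k\in\Gamma$ for all $k$. The resulting run is bounded and has no stationary limit point. If $x_0=(0,0)$, no feasible iterate is better than $x_0$.*

**Proof.** Assume that $x_k\in\Gamma$, and apply Lemma 5.1 with $\alpha=\alpha_k$.

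If $S$ contains a restoring point, add the direction leading to one in $\Gamma$. This point is acceptable in both modes, whether or not Restoration is entered at this iteration, and we accept it.

If $S$ contains no restoring point, Restoration cannot be entered at this iteration. If the run is in Main and $S$ contains a successful point, add the direction leading to one in $\Gamma$ and accept that point. In all remaining cases no poll point is acceptable, and $x_{k+1}=x_k$.

Thus $x_{k+1}\in\Gamma$. The other assertions hold because $\Gamma$ is compact, does not contain $x_*$, and has $f\ge0$ at its feasible points. $\square$

The argument treats each poll separately. It therefore also applies if the step size is reset, and a new poll is made, upon entering Restoration.

## 6 Concluding remarks

The restriction to finitely many calls in [10, Theorems 3.1, 4.2, and 4.4] cannot be removed. With asymptotically dense poll sets and constant factors, the product $\gamma\beta$ separates two kinds of failure. Below one, exits can exhaust the step size at a non-stationary point. From one on, they cannot, but the step size need not approach zero. For the usual doubling and halving, the second failure occurs from almost every starting point on the linear programs of Theorem 3.1.

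By Theorem 5.1, a convergence theorem covering all runs cannot be obtained by changing only the step size update and the leaving criterion, or by requiring richer poll sets. Some further restriction is needed, such as a rule for choosing among acceptable points or a memory of past progress. The bound on the number of calls suggested in [10, Section 6] and the threshold of the progressive barrier [4] are devices of the latter kind, and our examples do not apply to them.

Our results have three limitations. The negative results assume that no search step is made. Theorem 3.1 uses a fixed conforming poll set and factors that preserve a lattice. Theorems 4.2 and 5.1 use the freedom, allowed in [10], to choose a poll direction and the accepted point. In particular, we have not determined the probability of failure when $\gamma\beta\ge1$ and all directions are random, as in the experiments of [10].

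## A Cones, derivatives, and stationarity

We follow [3] and [10, Appendix A]. A vector $d$ belongs to the hypertangent cone $T^H_{\Omega_{nr}}(x)$ if $y+tw\in\Omega_{nr}$ for all $y\in\Omega_{nr}$ near $x$, all $w$ near $d$, and all sufficiently small $t>0$. When this cone is non-empty, its closure is the Clarke tangent cone $T^{Cl}_{\Omega_{nr}}(x)$.

For $\varphi$ Lipschitz continuous near $x$ and $d$ hypertangent,

$$\varphi^\circ(x;d)=\limsup_{\substack{y\to x,\ y\in\Omega_{nr}\\ t\downarrow0,\ y+td\in\Omega_{nr}}}\frac{\varphi(y+td)-\varphi(y)}{t}.$$

For $v\in T^{Cl}_{\Omega_{nr}}(x)$, the derivative $\varphi^\circ(x;v)$ is the limit of $\varphi^\circ(x;d)$ as hypertangent vectors $d$ tend to $v$.

A feasible point $x$ is *stationary* if $f^\circ(x;v)\ge0$ for all $v\in T^{Cl}_{\Omega_{nr}}(x)$ with $g^\circ(x;v)\le0$. An infeasible point $x\in\Omega_{nr}$ is called *stationary* if $g^\circ(x;v)\ge0$ for all $v\in T^{Cl}_{\Omega_{nr}}(x)$. These are the conclusions of [10, Theorems 4.4 and 4.2], respectively.
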